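# A safeguarded Levenberg-Marquardt method for the symmetric cone complementarity problem without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the symmetric cone complementarity problem for a map $F$ near a solution that may be nonisolated and may violate strict complementarity. We give a Levenberg-Marquardt method that treats the small eigenvalues of $x-F(x)$ as zero and calls a derivative-free search when its step is rejected. Suppose that $F'$ is locally Lipschitz and that the natural residual provides a local error bound at a solution. If this solution is an accumulation point, the whole sequence converges to it Q-quadratically, and each sufficiently late iteration solves one linear system and makes no search. Moreover, $O(\log\log(1/\eta))$ linear systems and function values give a residual of at most $\eta$, uniformly over all nearby starting points. For solvable monotone problems the search is a projection method, and the iterates converge from every starting point. For general $F$ the search is an enumeration, whose cost per call is bounded near the solution but may be exponential in the dimension.

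*Keywords:* complementarity problem; symmetric cone; Levenberg-Marquardt method; local error bound; degenerate solution

*MSC 2020:* 65K05, 90C33

## 1. Introduction

Let $\mathcal V$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with unit $e$ and cone of squares $\mathcal K$, and let $F\colon\mathcal V\to\mathcal V$ be continuously differentiable. The symmetric cone complementarity problem (SCCP) asks for $x$ with

$$x\in\mathcal K,\qquad F(x)\in\mathcal K,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$

It contains the nonlinear, second-order cone and semidefinite complementarity problems. Write $w_+$ for the projection of $w$ onto $\mathcal K$, and put

$$\Phi(x)=x-(x-F(x))_+,\qquad \rho(x)=\|\Phi(x)\|.$$

The solution set $S$ of (1.1) is the zero set of the natural residual $\rho$. A *local error bound* holds at $\bar x\in S$ if, for some $c>0$,

$$\operatorname{dist}(x,S)\le c\,\rho(x)\quad\text{for all $x$ near }\bar x. \tag{1.2}$$

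For a smooth equation $G(x)=0$, the Levenberg-Marquardt (LM) direction solves

$$[G'(x^k)^\top G'(x^k)+\mu_kI]\,d=-G'(x^k)^\top G(x^k).$$

Yamashita and Fukushima [18] showed that $\mu_k=\|G(x^k)\|^2$ gives quadratic convergence when $G'$ is Lipschitz and $\|G\|$ provides a local error bound. Other exponents are treated in [4], [7]. Liu and Liu [15] applied this approach to the SCCP through

$$H(\varepsilon,x,y)=\Big(\varepsilon,\ y-F(x),\ x+y-\sqrt{(x-y)^2+2\varepsilon e}\Big),$$

with $\mu_k=\|H\|^\delta$. Their main result [15, Theorem 4.5] gives superlinear convergence for $\delta\in(0,2)$ and quadratic convergence for $\delta=2$. It assumes that the iterates converge to a solution, that $\|H\|$ provides a local error bound, and that $H'$ is Lipschitz continuous.

Since $H(0,x,F(x))=(0,0,2\Phi(x))$, their error bound implies (1.2). The Lipschitz condition is the real restriction. The derivative of the last block of $H$ with respect to $\varepsilon$ is $-((x-y)^2+2\varepsilon e)^{-1/2}$, which is unbounded as $\varepsilon\downarrow0$ unless $x-y$ is invertible. So the condition cannot hold globally. Near a solution $\bar x$ it forces strict complementarity, that is, $\bar x+F(\bar x)\in\operatorname{int}\mathcal K$.

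The published methods known to us that cover such solutions need harder subproblems or further assumptions. The methods of Fischer [10] and of Lee and Wright [14] work under error bounds, but each of their subproblems is a linearized complementarity problem. For the nonnegative orthant, Fischer, Herrich, Izmailov and Solodov [11] use constrained subproblems and assume an error bound for each branch of the solution set. Hu, Tian, Pan and Wen [13] require the residual map to be smooth along a suitable manifold. Charisopoulos and Davis [3] solve up to $n$ linear systems per iteration and assume that semismoothness holds uniformly along the solution set. For nonlinear semidefinite programming, Feng, Ding and Li [9] and Bao, Ding, Feng and Li [2] set small eigenvalues to zero and obtain quadratic convergence under second-order conditions and constraint qualifications.

In this paper we remove the Lipschitz condition on $H'$ and keep the final cost of one linear system per iteration. We assume only (1.2) and Hölder continuity of $F'$ with exponent $\delta/2$ near $\bar x$, where $\delta\in(0,2]$.

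- If $\bar x$ is an accumulation point, the sequence converges to it with Q-order $1+\delta/2$, and eventually every iteration is a single LM step (Theorem 4.5).
- For $\delta=2$, a residual of at most $\eta$ is reached within $N+(8r_0+1)\log_2\log_2(1/\eta)$ iterations from every starting point near $\bar x$ (Theorem 4.6). Here $r_0$ is the number of zero eigenvalues of $\bar x-F(\bar x)$, and $N$ depends on neither the starting point nor $\eta$.

The algorithm differs from that of [15]. It has no smoothing parameter, and it is safeguarded by a search. The search is a projection method when $F$ is monotone. Otherwise it is an enumeration, whose cost may be exponential in $n$.

Several ingredients are borrowed. Identifying zero components by a threshold based on the residual goes back to [6]. Imposing both equations on a degenerate pair is the active-set device of [5], and the spectral version is due to [9], [2]. The coupling of a fast step with a fallback method and a growing bound on the step length follows [3]. The projection search is Tseng's method [17].

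Our proof compares the LM step with the limit of the iterates, because the eigenvalue pattern of the nearest solution may change at every iteration. The safeguard keeps the limit close whenever a step is rejected. Apart from a bounded number of them, rejections can then be charged to the finitely many nonzero eigenvalues of the limit.

Section 2 contains an expansion of the projection. Section 3 states the algorithm and proves its global convergence, and Section 4 establishes the local rates. Two examples are given in Section 5, and Section 6 concludes.

## 2. Preliminaries

We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and the following facts from [8].

Every $u\in\mathcal V$ has a spectral decomposition $u=\sum_{i=1}^r\lambda_i(u)e_i$, where $\{e_i\}$ is a Jordan frame and $\lambda_1(u)\ge\dots\ge\lambda_r(u)$. Then $u_+=\sum_i\max\{\lambda_i(u),0\}e_i$, and the map $u\mapsto u_+$ is nonexpansive.

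The frame gives the orthogonal Peirce decomposition $\mathcal V=\bigoplus_{i\le j}\mathcal V_{ij}$, with $\mathcal V_{ii}=\mathbb Re_i$. We write $h=\sum_{i\le j}h_{ij}$ accordingly. For $t=\sum_it_ie_i$,

$$t\circ h_{ij}=\tfrac12(t_i+t_j)h_{ij}. \tag{2.1}$$

Hence the self-adjoint operator $L_t\colon h\mapsto t\circ h$ has norm $\max_i|t_i|\le\|t\|$. Each commutator $L_gL_s-L_sL_g$ is a skew-adjoint derivation, so its exponential is an orthogonal automorphism of $\mathcal V$. Automorphisms preserve eigenvalues and commute with $u\mapsto u_+$.

We also need the inequality

$$\sum_{i=1}^r(\lambda_i(u)-\lambda_i(v))^2\le\|u-v\|^2, \tag{2.2}$$

which is equivalent to the trace inequality $\langle u,v\rangle\le\sum_i\lambda_i(u)\lambda_i(v)$; see [1].

For $u=\sum_i\lambda_ie_i$, define two linear operators by

$$P_uh=\sum_{\lambda_i=\lambda_j=0}h_{ij},\qquad D_uh=\sum_{i\le j}\omega_{ij}h_{ij}.$$

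Here $\omega_{ij}=((\lambda_i)_+-(\lambda_j)_+)/(\lambda_i-\lambda_j)$ if $\lambda_i\ne\lambda_j$. If $\lambda_i=\lambda_j$, then $\omega_{ij}=1$ when this value is positive and $\omega_{ij}=0$ otherwise. We have $0\le\omega_{ij}\le1$, and $\omega_{ij}=0$ on the range of $P_u$. Therefore

$$D_uu=u_+,\qquad P_uu=0,\qquad \|D_uh\|^2+\|P_uh\|^2\le\|h\|^2. \tag{2.3}$$

Expansions of $u_+$ in terms of these operators are known [16], [2]. We need one in which the dependence on the smallest nonzero eigenvalue is explicit.

**Lemma 2.1.** *Let every nonzero eigenvalue of $u$ have modulus at least $b>0$, and let $I=\{i:\lambda_i(u)=0\}$. If $\|v-u\|\le b/4$ and $E=\|v-u\|^2/b$, then*

$$\|v_+-D_uv\|\le\|P_uv\|+16E, \tag{2.4}$$

$$\|P_uv\|\le\Big(\sum_{i\in I}\lambda_i(v)^2\Big)^{1/2}+8E. \tag{2.5}$$

*Proof.* Let $\lambda_i=\lambda_i(u)$, $s_i=\operatorname{sign}\lambda_i$ and $s=\sum_is_ie_i$. Split $h=v-u$ as $h'+h''$, where $h'$ collects the components $h_{ij}$ with $s_i=s_j$. Put

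$$g=\sum_{i<j,\ s_i\ne s_j}\frac{4h_{ij}}{(s_i-s_j)(\lambda_i-\lambda_j)},\qquad A=L_gL_s-L_sL_g,\qquad Q=\exp A.$$

Every denominator is at least $b$, so $\|A\|\le2\|g\|\le8\|h''\|/b$. For $t=\sum_it_ie_i$, formula (2.1) gives

$$At=\tfrac14\sum_{i<j}(s_i-s_j)(t_i-t_j)g_{ij}.$$

In particular, $Au=h''$ and $Au_+=D_uh''$.

Since $A$ is skew-adjoint, $\|Qz-z\|\le\|A\|\|z\|$ and $\|Qz-z-Az\|\le\frac12\|A\|\|Az\|$ for every $z$. Also

$$\|A\|\big(\tfrac12\|h''\|+\|h'\|\big)\le\tfrac8b\big(\tfrac12\|h''\|^2+\|h''\|\|h'\|\big)\le8E.$$

We apply these bounds to $u$ and $h'$, and then to $u_+$ and $D_uh'$. Using $D_uv=u_++D_uh'+Au_+$, we obtain

$$\|Q(u+h')-v\|\le8E,\qquad \|Q(u_++D_uh')-D_uv\|\le8E. \tag{2.6}$$

Write $u+h'=v_1+v_0+v_{-1}$, where $v_\sigma$ belongs to the subalgebra $\bigoplus_{s_i=s_j=\sigma}\mathcal V_{ij}$. Then $v_1=u_++D_uh'$ and $v_0=P_uv$. Jordan frames of the three subalgebras together form a frame of $\mathcal V$.

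Apply (2.2) in each subalgebra. The eigenvalues of $v_1$ there are at least $3b/4$, those of $v_{-1}$ are at most $-3b/4$, and those of $v_0$ lie in $[-b/4,b/4]$. Thus $(u+h')_+=v_1+(v_0)_+$, and (2.6) yields

$$\|v_+-D_uv\|\le\|v_+-Q(u+h')_+\|+\|(v_0)_+\|+\|Qv_1-D_uv\|\le\|P_uv\|+16E.$$

Finally, the eigenvalues of $v_0$ in its subalgebra are the numbers $\lambda_i(u+h')=\lambda_i(Q(u+h'))$ with $i\in I$. So (2.5) follows from (2.2) and the first bound in (2.6). □

## 3. The LM algorithm and its global convergence

We first describe the two searches. Given $x\notin S$, each looks for a point $x^+$ with $\rho(x^+)\le\rho(x)/4$.

The first search is used **only when**

$$\langle F(y),y-p\rangle\ge0\qquad\forall\,y\in\mathcal K,\ p\in S. \tag{3.1}$$

This holds if $F$ is monotone, or just pseudomonotone, on $\mathcal K$. The second search applies to any $F$.

**Procedure A** (projection search [17]). Set $v^0=x$. Given $v^j$, return it if $\rho(v^j)\le\rho(x)/4$. Otherwise take the largest $\alpha_j\in\{1,\frac12,\frac14,\dots\}$ for which $y^j=(v^j-\alpha_jF(v^j))_+$ satisfies

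$$\alpha_j\|F(y^j)-F(v^j)\|\le\tfrac12\|y^j-v^j\|,$$

and set $v^{j+1}=y^j-\alpha_j(F(y^j)-F(v^j))$.

**Procedure B** (enumeration). Fix once and for all a sequence $q_1,q_2,\dots$ that is dense in $\mathcal V$. Return the first point $x+\rho(x)q_j$ whose residual is at most $\rho(x)/4$.

In what follows, $\rho_k=\rho(x^k)$.

**Algorithm 1** (A safeguarded LM method).

*Initial step.* Choose $\delta\in(0,2]$, $x^0\in\mathcal V$ and one of the two procedures. Set $\nu=\delta/2$, $\kappa_0=1$, $\gamma_0=\max\{1,\rho_0\}$ and $k=0$.

*Step 1.* If $\rho_k=0$, stop. Otherwise set

$$\theta_k=\frac14\Big(\frac{\rho_k}{\gamma_k}\Big)^{\nu},\qquad \mu_k=\frac{\theta_k^2}{4\kappa_k^2}.$$

*Step 2.* Compute a spectral decomposition of $w^k=x^k-F(x^k)$. Obtain $u^k$ from $w^k$ by setting to zero all eigenvalues of modulus at most $\kappa_k^2\rho_k$. With $B_k=I-F'(x^k)$, define the affine map

$$m_k(d)=g_k+J_kd=\begin{pmatrix}x^k+d-D_{u^k}(w^k+B_kd)\\ P_{u^k}(w^k+B_kd)\end{pmatrix},$$

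and solve

$$[J_k^\top J_k+\mu_kI]\,d^k=-J_k^\top g_k. \tag{3.2}$$

*Step 3.* Call the iteration *successful* if

$$\|d^k\|\le\kappa_k\rho_k\quad\text{and}\quad\rho(x^k+d^k)\le\theta_k\rho_k. \tag{3.3}$$

In that case set $x^{k+1}=x^k+d^k$, $\kappa_{k+1}=\kappa_k$ and $\gamma_{k+1}=\gamma_k$.

*Step 4.* If the iteration is unsuccessful, let $x^{k+1}$ be the output of the search started at $x^k$, and set $\kappa_{k+1}=\kappa_k+1$ and $\gamma_{k+1}=\sqrt{\gamma_k\rho_{k+1}}$. In either case, increase $k$ by one and return to Step 1.

**Remark.**

(1) System (3.2) is positive definite of order $n$. Its solution minimizes $\|m_k(d)\|^2+\mu_k\|d\|^2$. While $\kappa_k$ and $\gamma_k$ stay fixed, $\mu_k$ is a constant multiple of $\rho_k^\delta$.

(2) By induction, $\rho_k\le\gamma_k$, $\theta_k\le1/4$ and $\rho_{k+1}\le\rho_k/4$. At an unsuccessful iteration,

$$\gamma_{k+1}\le\tfrac12\sqrt{\gamma_k\rho_k}\le\tfrac12\gamma_k. \tag{3.4}$$

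(3) The number of unsuccessful iterations before iteration $k$ is $\kappa_k-1$. Hence

$$\gamma_k\le2^{1-\kappa_k}\gamma_0,\qquad \kappa_k\rho_k\le(k+1)4^{-k}\rho_0. \tag{3.5}$$

**Lemma 3.1.** *Suppose that (3.1) holds. For each bounded set $X\subset\mathcal V$ there is a constant $C$ with the following property. If $x\in X\setminus S$ and $p\in X\cap S$, then Procedure A stops after at most $C(1+\|x-p\|^2/\rho(x)^2)$ evaluations of $F$, and $\|x^+-p\|\le\|x-p\|$.*

*Proof.* The backtracking is finite because $F$ is Lipschitz on bounded sets. Drop the index $j$ and put $\xi=\alpha(F(y)-F(v))$. The projection inequality and (3.1) give

$$\langle y-v-\xi,\,y-p\rangle\le-\alpha\langle F(y),y-p\rangle\le0.$$

Therefore

$$\begin{aligned}\|v^{j+1}-p\|^2&=\|v-p\|^2-\|y-v\|^2+\|\xi\|^2+2\langle y-v-\xi,y-p\rangle\\&\le\|v-p\|^2-\tfrac34\|y-v\|^2.\end{aligned}$$

So all the $v^j$ and all backtracking trial points lie in a ball that depends only on $X$ and $F$. If $L>0$ is a Lipschitz constant of $F$ on that ball, then $\alpha_j\ge\alpha_*=\min\{1,1/(4L)\}$. In particular, each step uses a bounded number of evaluations.

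The function $\alpha\mapsto\|v-(v-\alpha F(v))_+\|/\alpha$ is nonincreasing on $(0,\infty)$ by [12, Lemma 1]. Hence $\|y^j-v^j\|\ge\alpha_*\rho(v^j)$. Each step before termination thus lowers $\|v^j-p\|^2$ by at least $\frac3{64}\alpha_*^2\rho(x)^2$, and the lemma follows. □

**Theorem 3.2.** *Suppose that $S\neq\emptyset$. Then Algorithm 1 is well defined. It either stops at a solution or generates a sequence with $\rho_k\le4^{-k}\rho_0$, all of whose accumulation points are solutions. If (3.1) holds and Procedure A is used, the whole sequence converges to a solution.*

*Proof.* Procedure A terminates by Lemma 3.1. Procedure B terminates because $\{z:\rho(z)<\rho(x)/4\}$ is open and nonempty. The bound on $\rho_k$ is in the Remark, and $\rho$ is continuous.

With Procedure A, Lemma 3.1, (3.3) and (3.5) give

$$\|x^{k+1}-p\|\le\|x^k-p\|+(k+1)4^{-k}\rho_0\qquad\forall\,p\in S.$$

The last term is summable. So $\{x^k\}$ is bounded, and $\|x^k-p\|$ converges for every $p\in S$. Taking $p$ to be an accumulation point shows that $x^k\to p$. □

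## 4. Local convergence

The only hypothesis in this section, apart from (3.1) when Procedure A is used, is the following.

**Assumption 4.1.** There are $\bar x\in S$, a closed ball $\mathcal B$ with center $\bar x$ and radius $R>0$, and constants $c,L_1>0$ such that, for all $x,x'\in\mathcal B$,

$$\operatorname{dist}(x,S)\le c\,\rho(x),\qquad \|F'(x)-F'(x')\|\le L_1\|x-x'\|^{\nu}.$$

Put $\Lambda=1+\max_{\mathcal B}\|F'\|$. On $\mathcal B$, the map $x\mapsto x-F(x)$ is $\Lambda$-Lipschitz and $\rho$ is $(1+\Lambda)$-Lipschitz.

Let $r_0$ be the number of zero eigenvalues of $\bar x-F(\bar x)$. By (2.2) we may decrease $R$ and choose $b_0>0$ so that, for every $x\in\mathcal B$, at most $r_0$ eigenvalues of $x-F(x)$ have modulus less than $b_0$.

**Lemma 4.2.** *Under Assumption 4.1 there are constants $M$ and $\bar\kappa$ with the following property. If $x\notin S$ and $\|x-\bar x\|\le R/3$, the search uses at most $M$ evaluations of $F$, and $\|x^+-x\|\le\bar\kappa\rho(x)$.*

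*Proof.* Let $p$ be a solution nearest to $x$. Then $\|x-p\|\le\min\{R/3,\,c\rho(x)\}$.

For Procedure A, Lemma 3.1 with $X=\mathcal B$ gives $M=C(1+c^2)$ and $\bar\kappa=2c$.

For Procedure B, compactness gives $M$ such that every point of norm at most $c$ is within $1/(4+4\Lambda)$ of one of $q_1,\dots,q_M$. So for some $j\le M$,

$$\|x+\rho(x)q_j-p\|\le\frac{\rho(x)}{4+4\Lambda}\le\frac R{12}.$$

The point $x+\rho(x)q_j$ lies in $\mathcal B$, and its residual is at most $\rho(x)/4$. Take $\bar\kappa=\max_{j\le M}\|q_j\|$. □

If the algorithm stops, we regard its last iterate as its limit.

**Lemma 4.3.** *Let Assumption 4.1 hold, and suppose that for some index $l$,*

$$\|x^l-\bar x\|\le R/6,\qquad(\kappa_l+\bar\kappa)\rho_l\le R/12. \tag{4.1}$$

*Then $\|x^k-\bar x\|\le R/3$ and $\kappa_k\rho_k\le R/12$ for all $k\ge l$, and the iterates converge to some $x^*\in S\cap\mathcal B$. If an iteration $k\ge l$ is unsuccessful and $\kappa_k\ge\max\{3,4\bar\kappa\}$, then*

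$$\|x^k-x^*\|\le\tfrac34\kappa_k\rho_k. \tag{4.2}$$

*Proof.* While the iterates stay within $R/3$ of $\bar x$, Lemma 4.2 and (3.3) give

$$\|x^{j+1}-x^j\|\le\max\{\kappa_j,\bar\kappa\}\rho_j.$$

Moreover, $\kappa_{j+i}\le\kappa_j+i$ and $\rho_{j+i}\le4^{-i}\rho_j$. The total length of these steps is at most

$$\sum_{i\ge0}(\kappa_l+\bar\kappa+i)4^{-i}\rho_l\le2(\kappa_l+\bar\kappa)\rho_l\le R/6.$$

By induction the iterates never leave that ball, and they converge. The limit is a solution because $\rho_k\to0$. The bound on $\kappa_k\rho_k$ holds because this product is nonincreasing.

For $k$ as in the last assertion, step $k$ is a search step and has length at most $\kappa_k\rho_k/4$. Hence

$$\|x^k-x^*\|\le\frac{\kappa_k\rho_k}4+\sum_{i\ge1}(\kappa_k+i)4^{-i}\rho_k=\Big(\frac7{12}\kappa_k+\frac49\Big)\rho_k\le\frac34\kappa_k\rho_k.\qquad\square$$

Now fix $\kappa_*\ge\max\{4\bar\kappa,\,70\Lambda,\,32\sqrt r\}$ so large that

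$$64L_1\kappa^2(2^{1-\kappa}\gamma_0)^\nu\le1\quad\text{and}\quad4\kappa^4\,2^{1-\kappa}\gamma_0\le b_0\qquad\forall\,\kappa\ge\kappa_*. \tag{4.3}$$

This constant depends on the run only through $\gamma_0$. The next lemma is the key step.

**Lemma 4.4.** *Let Assumption 4.1 and (4.1) hold, and put $w^*=x^*-F(x^*)$. If an iteration $k\ge l$ is unsuccessful and $\kappa_k\ge\kappa_*$, then $w^*$ has an eigenvalue $\lambda$ with*

$$\frac{\rho_k^2}{4\kappa_k\gamma_k}<|\lambda|<4\kappa_k^4\gamma_k\le b_0. \tag{4.4}$$

*Proof.* Drop the index $k$, and write $D=D_u$, $P=P_u$, $\Delta=\kappa\rho$ and $\beta=\kappa^4\rho/\theta$. The last inequality in (4.4) follows from (3.5) and (4.3). Since $\theta\ge\rho/(4\gamma)$, it suffices to find an eigenvalue with $\theta\rho/\kappa<|\lambda|<\beta$. Suppose that there is none. We show that the iteration is then successful, which is a contradiction.

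*The threshold selects the right indices.* Let $I=\{i:|\lambda_i(w^*)|\le\theta\rho/\kappa\}$. Then

$$a:=\Big(\sum_{i\in I}\lambda_i(w^*)^2\Big)^{1/2}\le\frac{\theta\rho}{32}.$$

By (4.2), $\|w-w^*\|\le\Lambda\Delta$. Hence (2.2) gives

$$\Big(\sum_{i\in I}\lambda_i(w)^2\Big)^{1/2}\le2\Lambda\Delta\le\kappa^2\rho,\qquad |\lambda_i(w)|\ge\beta-\Lambda\Delta\ge\frac\beta2>\kappa^2\rho\quad(i\notin I).$$

So $\lambda_i(u)=0$ exactly for $i\in I$, and $\|w-u\|\le2\Lambda\Delta$. The nonzero eigenvalues of $u$ have modulus at least $b:=\beta/2$.

*The model is accurate.* For $\|d\|\le\Delta$ we have $x+d\in\mathcal B$. Put

$$v(d)=x+d-F(x+d),\qquad \hat m(d)=\big(x+d-Dv(d),\ Pv(d)\big).$$

Then $\|v(d)-u\|\le3\Lambda\Delta\le b/4$. So Lemma 2.1 applies to $v(d)$, with

$$E\le\frac{18\Lambda^2\Delta^2}{\beta}=\frac{18\Lambda^2}{\kappa^2}\,\theta\rho\le\frac{\theta\rho}{256}. \tag{4.5}$$

By (2.3), Assumption 4.1, (3.5) and (4.3),

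$$\begin{aligned}\|\hat m(d)-m(d)\|&\le\|F(x+d)-F(x)-F'(x)d\|\\&\le L_1\kappa^2\rho^{1+\nu}=4L_1\kappa^2\gamma^\nu\theta\rho\le\frac{\theta\rho}{16}.\end{aligned} \tag{4.6}$$

*The limit nearly solves the model.* Let $d^*=x^*-x$. Then $\|d^*\|\le\frac34\Delta$, $v(d^*)=w^*$ and $x^*=w^*_+$. From (2.4), (2.5) and (4.5),

$$\|\hat m(d^*)\|\le2\|Pw^*\|+16E\le2a+32E\le\tfrac3{16}\theta\rho.$$

By (4.6), it follows that $\|m(d^*)\|\le\theta\rho/4$.

*The LM step passes the test.* We have $\mu\Delta^2=(\theta\rho)^2/4$. The minimizing property of $d^k$ gives

$$\|m(d^k)\|^2+\mu\|d^k\|^2\le\Big(\frac1{16}+\frac9{64}\Big)(\theta\rho)^2\le\frac{(\theta\rho)^2}4.$$

Thus $\|d^k\|\le\Delta$ and $\|m(d^k)\|\le\theta\rho/2$. With $v=v(d^k)$, the estimates (2.4), (4.5) and (4.6) now yield

$$\begin{aligned}\rho(x+d^k)=\|x+d^k-v_+\|&\le\|x+d^k-Dv\|+\|Pv\|+16E\\&\le\sqrt2\,\|\hat m(d^k)\|+\frac{\theta\rho}{16}\le\frac{9\sqrt2+1}{16}\,\theta\rho<\theta\rho.\end{aligned}$$

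Both inequalities in (3.3) hold, as claimed. □

**Theorem 4.5.** *Let Assumption 4.1 hold, and let $\{x^k\}$ be an infinite sequence generated by Algorithm 1, with Procedure B or, under (3.1), with Procedure A. Suppose that $\bar x$ is an accumulation point of $\{x^k\}$, or that $x^0$ is sufficiently close to $\bar x$. Then $\{x^k\}$ converges to a solution $x^*$, and only finitely many iterations are unsuccessful. There is $C>0$ such that, for all large $k$,*

$$x^{k+1}=x^k+d^k\quad\text{and}\quad\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^{1+\delta/2}.$$

*Thus the convergence is Q-superlinear for $\delta\in(0,2)$ and Q-quadratic for $\delta=2$.*

*Proof.* If $\bar x$ is an accumulation point, (3.5) shows that (4.1) holds for some $l$. If $x^0$ is close to $\bar x$, then (4.1) holds for $l=0$. Lemma 4.3 gives $x^k\to x^*\in S$.

Suppose that infinitely many iterations are unsuccessful. Then $\kappa_k\to\infty$, so $4\kappa_k^4\gamma_k\to0$ by (3.5). By Lemma 4.4, the fixed element $w^*$ has nonzero eigenvalues of arbitrarily small modulus. This is impossible.

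Hence, for large $k$, every iteration is successful, and $\kappa_k=\kappa$ and $\gamma_k=\gamma>0$ are constant. Then (3.3) gives

$$\rho_{k+1}\le\frac{\rho_k^{1+\nu}}{4\gamma^\nu},\qquad\|x^k-x^*\|\le\sum_{j\ge k}\kappa\rho_j\le\frac43\kappa\rho_k.$$

Since $\rho_k\le(1+\Lambda)\|x^k-x^*\|$, the assertion follows. □

The constant $C$, and the index from which the estimate holds, depend on the run. Indeed, solutions near a degenerate $\bar x$ can have arbitrarily small nonzero eigenvalues. The total work nevertheless has a uniform bound.

**Theorem 4.6.** *Let Assumption 4.1 hold, and run Algorithm 1 with Procedure B or, under (3.1), with Procedure A. There are a neighborhood $U$ of $\bar x$ and a constant $N$ such that, for every $x^0\in U$ and every $\eta\in(0,\frac12]$, a point with residual at most $\eta$ is reached after at most*

$$N+(8r_0+1)\log_{1+\delta/2}\log_2(1/\eta)$$

*iterations. At most $N+4r_0\log_2\log_2(1/\eta)$ of these iterations call the search, and each call uses at most $M$ evaluations of $F$.*

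*Proof.* Choose $U$ so that $\rho_0\le1$ and (4.1) holds with $l=0$. Then $\gamma_0=1$, so $\kappa_*$ does not depend on $x^0$. Let $x^*$ be the limit of the full run.

We may assume $\rho_0>\eta$. Let $k_1$ be the last index with $\rho_{k_1}>\eta$. Among the iterations $0,\dots,k_1-1$, let $K$ be unsuccessful and $K'$ successful. Put

$$T=\log_2(1/\eta)\ge1,\qquad\tau_k=\log_2(\gamma_k/\rho_k),\qquad W=2+4\log_2(K+1).$$

For $k\le k_1$ we have $0\le\tau_k\le T$ and $\kappa_k\le K+1$.

*Unsuccessful iterations.* Fewer than $\kappa_*$ of them have $\kappa_k<\kappa_*$. Charge each of the others to an eigenvalue $\lambda$ of $w^*$ that satisfies (4.4). At most $r_0$ eigenvalues can be charged, since $|\lambda|<b_0$.

Fix one of them, and define the nonincreasing sequence

$$Y_k=\log_2(\gamma_k/|\lambda|)+W.$$

If iteration $k$ is charged to $\lambda$, then (4.4) and (3.4) give

$$0<Y_k<2\tau_k+2W,\qquad Y_{k+1}\le Y_k-\tfrac12\tau_k-1.$$

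Consequently,

$$Y_k-2W<2T,\qquad Y_{k+1}-2W\le\tfrac34(Y_k-2W),\qquad Y_{k+1}\le Y_k-1.$$

By the first two inequalities, at most $1+\log_{4/3}(2T)\le4+3\log_2T$ iterations charged to $\lambda$ have $Y_k>2W+1$. By the third, at most $2W+2$ have $0<Y_k\le2W+1$. Summing over $\lambda$,

$$K\le\kappa_*+r_0\big(3\log_2T+8\log_2(K+1)+10\big).$$

The quantity $8r_0\log_2(K+1)-K/4$ is bounded above by a constant depending only on $r_0$. Therefore

$$K\le N_1+4r_0\log_2T, \tag{4.7}$$

where $N_1$ depends only on $\kappa_*$ and $r_0$.

*Successful iterations.* At a successful iteration, (3.3) gives $\tau_{k+1}\ge(1+\nu)\tau_k+2$. At an unsuccessful one, $\tau_{k+1}=\frac12\log_2(\gamma_k/\rho_{k+1})\ge\tau_k/2$. So $1+\tau_k$ is multiplied by at least $1+\nu$ in the first case and by at least $1/2$ in the second. Hence

$$(1+\nu)^{K'}2^{-K}\le1+T\le2T.$$

Since $\log_2(1+\nu)\le1$, the number of iterations needed satisfies

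$$k_1+1=K+K'+1\le\frac{2K+2+\log_2T}{\log_2(1+\nu)}.$$

At most $K+1$ of them call the search. The theorem now follows from (4.7) and Lemma 4.2. □

## 5. Examples

In both examples Assumption 4.1 holds with $\nu=1$, while $\bar x$ is nonisolated and not strictly complementary. So Theorems 4.5 and 4.6 apply with $\delta=2$, and [15, Theorem 4.5] does not.

**Example 5.1.** Let $\mathcal K$ be the cone of positive semidefinite $3\times3$ matrices. Let $\mathcal A$ be the affine plane of the matrices

$$X(t,s)=\begin{pmatrix}1&t&0\\t&s&0\\0&0&s\end{pmatrix},$$

and let $\Pi$ be the orthogonal projection onto $\mathcal A$. The map $F(X)=X-\Pi X$ is the gradient of $\frac12\operatorname{dist}(X,\mathcal A)^2$, so it is affine and monotone. We have

$$S=\mathcal A\cap\mathcal K=\{X(t,s):s\ge t^2\},\qquad\Phi(X)=X-(\Pi X)_+.$$

Take $\bar x=X(0,0)$, for which $r_0=2$.

To check (1.2), let $p$ be the solution nearest to $X$, and put $d=\|X-p\|$, $Y=\Pi X$ and $\rho=\rho(X)$. Then

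$$\|X-Y\|^2=d^2-\|Y-p\|^2\le d^2-\|Y_+-p\|^2\le2d\rho.$$

Thus $\xi:=\operatorname{dist}(Y,\mathcal K)\le\sqrt{2d\rho}+\rho$. The identity matrix $e$ lies in $\mathcal A$, so $(Y+\xi e)/(1+\xi)\in S$. This point is within $\xi\|e-Y\|$ of $Y$. On bounded sets we get $d\le C(\sqrt{2d\rho}+\rho)$, which gives (1.2).

There is no error bound for the solutions of fixed rank. For $z=(1,t,0)^\top$, the rank-one matrix $zz^\top$ has residual at most $t^2$. Its distance from $\bar x$, the only solution of rank one, is at least $|t|$.

The uniform semismoothness condition of [3] fails as well. For $X=X(0,-s)$ with $s>0$,

$$\Phi(X)+\Phi'(X)(X(0,s)-X)=\operatorname{diag}(0,s,s),$$

which is not $o(s)$.

**Example 5.2.** Let $\mathcal K=\mathbb R^3_+$ and $\bar x=(0,0,1)$. Define the $C^2$ function

$$g(t)=(t-1)^6\Big(2+\sin\frac1{t-1}\Big),\qquad g(1)=0.$$

Writing $g=g(x_3)$, set

$$F(x)=(-x_1+x_2-2g,\ \ 2g-x_2,\ \ 0).$$

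For $x_3>0$ and $q=x_2/2-g$, we have

$$\Phi(x)=(q-|x_1-q|,\ \ g-|x_2-g|,\ \ 0).$$

The points $(0,2g(t),t)$ with $t>0$ are solutions. If $x_2\ge g$, then $\Phi_2=-2q$. If $x_2<g$, then $\Phi_1\le q<0$. In both cases $|q|\le\rho(x)$, so $|x_2-2g|\le2\rho(x)$ and $|x_1|\le3\rho(x)$. Thus (1.2) holds with $c=4$.

The branchwise error bound of [11] fails. The branch $x_1=x_2=0$ contains only the solution $\bar x$, whereas $(0,0,t)$ violates its constraints by $O(|t-1|^6)$.

For $x_2<g$ we also have

$$\rho(x)^2\ge(g-x_2/2)^2+x_2^2\ge\tfrac45g^2.$$

When $g>0$, equality holds at $(x_1,x_2)=(-\frac45g,\frac25g)$. The function $g$ has local minimizers $t_j\ne1$ with $t_j\to1$. So the points

$$\big(-\tfrac45g(t_j),\ \tfrac25g(t_j),\ t_j\big)$$

are local minimizers of $\rho$ that are not solutions, and they converge to $\bar x$. Under Assumption 4.1 alone, therefore, no method that stops at local minimizers of $\rho$ can converge to a solution from every point near $\bar x$. This is why Procedure B is not a descent method.

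## 6. Conclusions

We have shown that an LM method for the SCCP can converge Q-quadratically without strict complementarity or isolated solutions, with one linear system in each late iteration. A local error bound and a locally Lipschitz $F'$ suffice. Under the same conditions, the work needed to reach a residual $\eta$ is $O(\log\log(1/\eta))$, uniformly over nearby starting points. For solvable monotone problems the method also converges globally.

The results are theoretical, and no numerical experiments are reported. For nonmonotone problems it remains to find useful classes on which a cheaper search has the property in Lemma 4.2.
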